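\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithmic,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pf}[1]{\noindent\textbf{Proof of #1:}}

\begin{document}

\title{Robust Fixed-Order Control of SISO Plants with Affine Interval Parameters: An Exact Finite Frequency Characterization of Polynomial Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper characterizes the controllers of order $m$ that robustly stabilize an uncertain plant and meet gain bounds on prescribed frequency bands. The plant is single-input-single-output (SISO), strictly proper and of order $n$, and its coefficients are affine in $k$ interval parameters. The bounds are arbitrary positive constants, and the bands may overlap. A controller meets the specifications if and only if there exist central polynomials and weights for which an explicit set of matrix inequalities is solvable. With these auxiliary polynomials fixed, the conditions are linear matrix inequalities (LMIs) in the controller. Their order is at most $11(n+m)+3$, however small the robustness margin is. For stability and two gain bounds, 192 inequalities suffice for interval plants, and $96nk^4$ suffice in general. The count comes from a testing set of $O(nk^4)$ plant segments that does not depend on the controller. When the numerator and denominator have no parameter in common, the smallest such set has worst-case size $\Theta(\min\{nk^3,k2^k\})$. For each fixed $m$ and rational data, the design problem can consequently be solved globally in polynomial time.
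\end{abstract}

\section{Introduction}

Controllers of low order are easy to implement but difficult to design, because the admissible coefficients form a non-convex and possibly disconnected set~\cite{ack,lee}. A standard remedy is to choose a Hurwitz central polynomial and to require strict positive realness (SPRness) of the characteristic polynomial divided by it~\cite{hsk}. This gives linear matrix inequalities (LMIs), which extend to gain bounds through common Lyapunov matrices~\cite{kk}. With the generalized Kalman-Yakubovich-Popov (GKYP) lemma~\cite{ih}, Ma \emph{et al.} adapted the approach to interval plants and finite frequency ranges~\cite{ma19,ma20}. Theorems 1--3 of~\cite{ma20} state that five LMIs are necessary and sufficient for robust stability and sensitivity shaping.

The first obstacle to such an equivalence is the use of one central polynomial for all plants. A common multiplier of unrestricted order is lossless for rank-one robust stability~\cite{rm}, but one of the closed-loop order can fail in every order from ten on~\cite{xu}. For gain bounds, Section V shows that the conditions of~\cite{ma19,ma20} can be conservative by an arbitrarily large factor, whatever the central polynomial. It also shows that on a middle frequency band the LMIs of~\cite{ma20} can accept a controller that violates the bound. General parameter-dependent relaxations are exact asymptotically~\cite{bli,sch}. For a single real parameter, exact conditions are known for stability~\cite{zti} and, frequency by frequency, for performance~\cite{msf}.

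The second obstacle is the number of plants to examine. Edge theorems~\cite{bhh,fu} reduce a box of $k$ parameters to its $k2^{k-1}$ edges, and the recent exact design of a scalar filter parameter in~\cite{kc} works with all pairs of corners. If the coefficients vary independently, 32 Kharitonov segments suffice~\cite{cb,cdb}, but physical parameters usually enter several coefficients at once. For the stability of one given loop, the relevant edges can be found by following the ordering of the generators of a planar value set along the frequency axis~\cite{kt,sid}. That selection depends on the controller, which is unknown in design.

In this work, both obstacles are removed for strictly proper single-input-single-output (SISO) plants of order $n$ whose coefficients are affine in $k$ interval parameters. First, at most $16nk^4$ edges are selected, and they serve all controllers and specifications at once. This number is optimal within a factor $O(k)$, and the exact order is determined when the numerator and denominator share no parameter. Second, each segment receives its own pair of central polynomials and a weight whose degree is linear in the closed-loop order. The main result, Theorem~\ref{th:main}, states that a controller meets the specifications exactly when the resulting inequalities hold for some choice of these auxiliary polynomials. For each fixed choice, they are LMIs in the controller. Thus the equivalence sought in~\cite{ma20} is obtained for a larger class of plants, with a size that is polynomial and independent of the margin. More than five LMIs are used, and the conditions are not jointly convex in the controller and the auxiliary polynomials.

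Section II states the problem. Section III constructs the testing set and bounds its size from below. Section IV derives the matrix inequalities. Section V compares them with earlier conditions, and Section VI concludes.

\textbf{Notations:} $\bm A^T$ and $\bm A^*$ are the transpose and conjugate transpose, and $\bm A^\sim(s)=\bm A(-s)^T$. Inequalities between Hermitian matrices refer to definiteness. The symbol $\otimes$ is the Kronecker product, and $\partial$ is the boundary in the complex plane. Also, $\mathcal B=[-1,1]^k$.

\section{Problem Statement}

Consider the plants $P_\delta=b_\delta/a_\delta$, $\delta\in\mathcal B$, with
\begin{equation}\label{plant}
a_\delta=a^c+\sum_{i=1}^k\delta_i a^{(i)},\qquad
b_\delta=b^c+\sum_{i=1}^k\delta_i b^{(i)}.
\end{equation}
All polynomials are real, $a^c$ is monic of degree $n$, and the others have degree less than $n$. The family is \emph{separated} if the parameters split into two nonempty groups, one entering only $a_\delta$ and the other only $b_\delta$. An \emph{interval plant}, as in~\cite{ma20}, is the special case with one parameter for each of the $2n$ free coefficients.

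The controller is $K=y/x$, where $x$ is monic of degree $m$ and $\deg y\le m$. The characteristic polynomial
\begin{equation}
p_\delta=a_\delta x+b_\delta y
\end{equation}
is monic of degree $N=n+m$. A \emph{specification} is a triple $(q,\rho,\Omega)$, where $q_\delta$ is one of $a_\delta x$, $b_\delta y$, $a_\delta y$, $b_\delta x$, where $\rho>0$, and where $\Omega=[\omega_l,\omega_h]$ with $0\le\omega_l<\omega_h\le\infty$. It requires
\begin{equation}\label{spec}
|q_\delta(j\omega)/p_\delta(j\omega)|<\rho,\quad\forall\omega\in\Omega,
\end{equation}
with the value at $\infty$ understood as a limit. The first two choices of $q$ give the sensitivity $S$ and the complementary sensitivity $T$. Bands are closed, as in the strict GKYP lemma.

\begin{definition}
Given finitely many specifications, $K$ is \emph{admissible at} $\delta$ if $p_\delta$ is Hurwitz and all of them hold at $\delta$. It is \emph{admissible} if this is so for every $\delta\in\mathcal B$.
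\end{definition}

\begin{definition}
Let $\mathcal E$ be a finite nonempty set of closed segments in $\mathcal B$, with union $\mathcal U$. Then $\mathcal E$ is a \emph{testing set} if, for every controller of every order and every list of specifications, admissibility at all points of $\mathcal U$ implies admissibility.
\end{definition}

\section{Characterization of testing sets}

Identify $\mathbb C^2$ with $\mathbb R^4$ and write
\begin{equation}
z_\omega(\delta)=(a_\delta(j\omega),b_\delta(j\omega))
=c(\omega)+\sum_{i=1}^k\delta_i g_i(\omega).
\end{equation}
The entries of $g_i$ are real polynomials in $\omega$ of degree less than $n$. Lemma~\ref{lem:cover} restates the classical value set argument~\cite{bhh,fu,cdb} in the form needed here.

\begin{lemma}\label{lem:cover}
(a) Let $\pi$ be an affine map from a polytope $Z$ into $\mathbb C$. Every point of $\partial\pi(Z)$ is the image of a vertex or of a point on an edge of $Z$.

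(b) $\mathcal E$ is a testing set if, for every finite $\omega\ge0$ and every real-linear $\pi:\mathbb R^4\to\mathbb C$,
\begin{equation}\label{cover}
\partial\,\pi(z_\omega(\mathcal B))\subseteq\pi(z_\omega(\mathcal U)).
\end{equation}
\end{lemma}

\pf{Lemma~\ref{lem:cover}}
(a) A boundary point lies on a supporting line. The preimage of that line is a face of $Z$, which $\pi$ maps onto a segment or a point. The edge graph of the face is connected and contains all its vertices, so it has the same image.

(b) Suppose compact convex planar sets vary continuously over a connected index set and never have $0$ on their boundary. Then either all or none of them contain $0$, since containing $0$ is then both an open and a closed condition.

Let $K$ be admissible on $\mathcal U$. By \eqref{cover}, this principle applies to the sets $\{p_\delta(j\omega):\delta\in\mathcal B\}$, $\omega\ge0$. They omit $0$ for large $\omega$, hence for all $\omega$. The connected monic family $p_\delta$ thus has no imaginary zeros and has a Hurwitz member, so all its members are Hurwitz.

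Next fix a specification and a finite $\omega\in\Omega$. The principle also applies to
\[
\{p_\delta(j\omega)+\eta\rho^{-1}q_\delta(j\omega):\delta\in\mathcal B\},\quad \eta\in\mathbb C,\ |\eta|\le1 .
\]
The set with $\eta=0$ omits $0$, so all of them do. This is \eqref{spec} at $\omega$. Finally, the value of $q_\delta/p_\delta$ at $\infty$ does not depend on $\delta$. \hfill\qed

In particular, the $k2^{k-1}$ edges of $\mathcal B$ form a testing set. Theorem~\ref{th:upper} shows that polynomially many are enough. Its part (c) is the known result of~\cite{cb,cdb}.

\begin{theorem}\label{th:upper}
The family \eqref{plant} has a testing set with
\begin{enumerate}
\item[(a)] at most $16nk^4$ segments in general;
\item[(b)] at most $8nk^3$ segments if it is separated;
\item[(c)] at most $32$ segments if it is an interval plant.
\end{enumerate}
For rational data, these sets are computable in polynomial time.
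\end{theorem}

\pf{Theorem~\ref{th:upper}}
(a) For $k\le3$ take all edges. For $k\ge4$ put
\[
g_i^\varepsilon(\omega)=g_i(\omega)+\varepsilon[1\ \ i\ \ i^2\ \ i^3]^T .
\]
Let $I=\{i_1<i_2<i_3\}$ and $l\notin I$. Expand
$\det[g_{i_1}^\varepsilon\ g_{i_2}^\varepsilon\ g_{i_3}^\varepsilon\ g_l^\varepsilon]$
in ascending powers of $\varepsilon$, and let $\Delta_{I,l}(\omega)$ be the first coefficient that is not identically zero. It exists because the coefficient of $\varepsilon^4$ is a nonzero Vandermonde determinant. Its degree is at most $4(n-1)$.

For fixed $I$, the zeros of the $\Delta_{I,l}$ cut $(0,\infty)$ into at most $4nk$ open intervals. For each interval, select the two three-dimensional faces of $\mathcal B$ given by
\begin{equation}\label{faces}
\delta_l=\sigma\sgn\Delta_{I,l}(\omega)\ \ \forall l\notin I,\qquad\sigma\in\{1,-1\}.
\end{equation}
Let $\mathcal E$ consist of the edges of all selected faces. There are at most $24\cdot4nk\binom k3\le16nk^4$ of them.

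To verify \eqref{cover}, fix $\omega$ and $\pi$. Choose positive $\omega_\nu\to\omega$ at which no $\Delta_{I,l}$ vanishes. Then choose positive $\varepsilon_\nu\to0$ so small that each determinant at $(\omega_\nu,\varepsilon_\nu)$ has the sign of $\Delta_{I,l}(\omega_\nu)$. The maps
\[
z^\nu(\delta)=c(\omega_\nu)+\sum_i\delta_i g_i^{\varepsilon_\nu}(\omega_\nu)
\]
converge to $z_\omega$ uniformly on $\mathcal B$, and any four generators of $Z_\nu=z^\nu(\mathcal B)$ are linearly independent. A facet of $Z_\nu$ is therefore parallel to exactly three generators, indexed by some $I$, and it maximizes one of the functionals $\pm\det[g_{i_1}^{\varepsilon_\nu}\ g_{i_2}^{\varepsilon_\nu}\ g_{i_3}^{\varepsilon_\nu}\ \cdot\,]$. It is thus the bijective affine image of a face \eqref{faces}. Every edge of $Z_\nu$ lies in a facet, so Lemma~\ref{lem:cover}(a) gives
\[
\partial\pi(Z_\nu)\subseteq\pi(z^\nu(\mathcal U)).
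\]

Let $\zeta\in\partial\pi(z_\omega(\mathcal B))$. Its distance to $\pi(Z_\nu)$ tends to zero. No fixed disc about $\zeta$ lies in infinitely many $\pi(Z_\nu)$, since it would then lie in their limit. Hence $\zeta=\lim\pi(z^\nu(\delta^\nu))$ with $\delta^\nu\in\mathcal U$. Compactness of $\mathcal U$ gives \eqref{cover}.

(b) Here $z_\omega(\mathcal B)$ is a product of two planar sets. Perturb the $i$th generator within its own plane by $\varepsilon[1\ \ i]^T$. For $i\ne l$ in the same group, define $\Delta_{i,l}$ from the $2\times2$ determinant as before. Its degree is at most $2(n-1)$.

Take $i$ from the first group and $i'$ from the second. The zeros of the $\Delta_{i,l}$ and $\Delta_{i',l}$ cut $(0,\infty)$ into at most $2nk$ intervals. For each interval, select the four squares with $\delta_i,\delta_{i'}$ free, $\delta_l=\sigma\sgn\Delta_{i,l}$ in the first group, and $\delta_l=\sigma'\sgn\Delta_{i',l}$ in the second, where $\sigma,\sigma'=\pm1$. In total they have at most $16\cdot2nk\cdot k^2/4=8nk^3$ edges. Each edge of the perturbed product lies in a product of two sides, which is the bijective affine image of a selected square. The limit argument of (a) now applies.

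(c) The values of $a_\delta$ and $b_\delta$ at $j\omega$ fill two rectangles, whose corners are the values of their four Kharitonov polynomials~\cite{das}. An edge of the product is a side of one rectangle times a corner of the other. These come from 32 fixed segments, and Lemma~\ref{lem:cover} applies.

The constructions require only the signs of polynomially many univariate polynomials between their real zeros. Real root isolation provides them in polynomial time. \hfill\qed

The next theorem shows that the constant 32 has no counterpart for general affine dependence. Together with Theorem~\ref{th:upper}(b), it gives the worst-case size $\Theta(\min\{nk^3,k2^k\})$ for separated families with $n,k\ge4$. For odd $k$, one parameter is left unused.

\begin{theorem}\label{th:lower}
For every $n\ge4$ and every even $k\ge4$, there is a separated family all of whose testing sets contain at least
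\[
\tfrac18\min\{k^3\lfloor n/4\rfloor,\ k2^k\}
\]
segments. This remains true if only first-order controllers and one bound on $|S|$ have to be tested.
\end{theorem}

\pf{Theorem~\ref{th:lower}}
Put $\kappa=k/2$, $r=\lfloor n/4\rfloor$ and $a^c=(s+1)^n$. Fix sign vectors $\sigma^1,\dots,\sigma^r\in\{\pm1\}^k$, to be chosen at the end, and set
\[
a_\delta=a^c+\varepsilon\sum_{i=1}^\kappa\delta_iA_i,\qquad
b_\delta=\sum_{i=1}^\kappa\delta_{\kappa+i}B_i .
\]
By Hermite interpolation at $\pm j,\dots,\pm jr$, choose real polynomials $A_i,B_i$ of degree less than $4r$ as follows. At $\omega=u\in\{1,\dots,r\}$, the function $A_i(j\omega)/a^c(j\omega)$ has value $\sigma_i^u(j-\varepsilon i^2)$ and $\omega$-derivative $-\sigma_i^u\,i$, while $B_i(ju)=\sigma^u_{\kappa+i}e^{j\pi i/\kappa}$. The $B_i$ are taken independent of $\varepsilon$, and the coefficients of the $A_i$ stay bounded as $\varepsilon\to0$. Hence every $a_\delta$ is Hurwitz for small $\varepsilon>0$.

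\emph{Step 1: a collection of edges.}
Let $\omega=u+\varepsilon\theta$ with $\theta\in\{-\frac12,-\frac32,\dots,\frac12-2\kappa\}$, and evaluate all polynomials at $j\omega$. Then
\begin{gather*}
\frac{a_\delta}{a^c}=1+\varepsilon\sum_{i=1}^{\kappa}\delta_i\sigma_i^uv_i,\quad
v_i=j-\varepsilon(i^2+i\theta)+O(\varepsilon^2),\\
\im(v_l\bar v_i)=\varepsilon(l-i)(l+i+\theta)+O(\varepsilon^2).
\end{gather*}
Fix $i\le\kappa$. For small $\varepsilon$, the maximum of $\im(\bar v_i a_\delta/a^c)$ equals $-1+O(\varepsilon)$ and is attained exactly when
\begin{equation}\label{pattern}
\delta_l=\sigma_l^u\sgn\big((l-i)(l+i+\theta)\big),\quad l\le\kappa,\ l\ne i .
\end{equation}
As $\theta$ varies, \eqref{pattern} gives $\kappa$ different patterns.

The values of $b_\delta$ form a polygon whose generators are within $O(\varepsilon)$ of those of a regular $2\kappa$-gon centered at $0$. Each of its $2\kappa$ vertices $\beta$ comes from exactly one choice of $(\delta_{\kappa+1},\dots,\delta_k)$. The normal cone at $\beta$ contains all directions within the angle $\pi/(2\kappa)-O(\varepsilon)$ of $\beta$. A pattern \eqref{pattern} and a vertex $\beta$ together determine an edge of $\mathcal B$ in direction $i$. For each $u$ and $i$ this gives $2\kappa^2$ edges, which are the reflections by $\sigma^u$ of a fixed collection.

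\emph{Step 2: every such edge is needed.}
Let $\delta^\circ$ lie on one of these edges, with values $(a^\circ,\beta)$ at the corresponding $\omega$. By Step 1, all $a_\delta/a^c$ lie in a half-plane that omits $0$ and has $a^\circ/a^c$ on its boundary. By inversion, all $\beta/a_\delta$ lie in a disc with center $(\frac12+O(\varepsilon))\beta/a^c$ that has $\beta/a^\circ$ on its boundary.

Let $\zeta$ lie on the outward normal to this disc at $\beta/a^\circ$, at distance $R\ge1$. Then $\zeta a_\delta-\beta$ has the direction of $\beta$ up to $O(\varepsilon)$, uniformly in $\delta$ and $R$. So $\beta$ is the unique point of the polygon nearest to $\zeta a_\delta$, and
\begin{equation}\label{nearest}
|\zeta-b_\delta/a_\delta|\ge|\zeta-\beta/a_\delta|\ge|\zeta-\beta/a^\circ| .
\end{equation}
Equality holds throughout only for $\delta=\delta^\circ$.

Choose a real controller $K=(y_0s+y_1)/(s+1)$ with $K(j\omega)=-1/\zeta$. Its numerator tends to zero as $R\to\infty$, so it stabilizes the whole family for large $R$. By \eqref{nearest},
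$|S_\delta(j\omega)|=|\zeta|/|\zeta-b_\delta/a_\delta|$
has the unique maximizer $\delta^\circ$. Suppose $\delta^\circ\notin\mathcal U$, and take $\rho=|S_{\delta^\circ}(j\omega)|$. On a sufficiently narrow band about $\omega$, the bound $|S|<\rho$ holds on the compact set $\mathcal U$ but fails at $\delta^\circ$. Hence a testing set must cover the whole edge. One of its segments is then a nondegenerate part of that edge, and different edges need different segments.

\emph{Step 3: counting.}
Choose the $\sigma^u$ independently and uniformly. A given edge in a direction $i\le\kappa$ belongs to the $u$th collection with probability $\tau=2\kappa^2/2^{k-1}$. The expected number of distinct edges is
\[
\kappa2^{k-1}\big(1-(1-\tau)^r\big)\ge\kappa2^{k-2}\min\{r\tau,1\},
\]
and the right side is the stated bound. Fix sign vectors that attain at least the expectation, and then take $\varepsilon$ small enough. \hfill\qed

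\section{Characterization of robust stability and finite frequency performance specifications}

A band is described by $\bm\Phi=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and a matrix $\bm\Psi$. If $\omega_h<\infty$, let
\[
\bm\Psi=\begin{bmatrix}-1&j\omega_c\\-j\omega_c&-\omega_l\omega_h\end{bmatrix},\qquad\omega_c=\frac{\omega_l+\omega_h}2 .
\]
If $\omega_h=\infty$, let $\bm\Psi=\diag\{1,-\omega_l^2\}$ for $\omega_l>0$ and $\bm\Psi=\bm0$ for $\omega_l=0$.

For a list $\bm r=(r_1,\dots,r_e)$ of positive integers, let $\bm\xi_{\bm r}(s)$ be block diagonal with the columns $[1\ s\ \cdots\ s^{r_i}]^T$ as blocks. Let $\bm F_{\bm r}=[\bm E_1^T\ \bm E_0^T]^T$, where $\bm E_1$ deletes the first row of each block and $\bm E_0$ deletes the last. Finally, put
\[
\hat{\bm\xi}_{\bm r}(\omega)=\bm\xi_{\bm r}(j\omega)\diag\{(1+j\omega)^{-r_i}\},\quad\omega\in[0,\infty].
\]

\begin{lemma}[{\cite[Theorem 2]{ih}}]\label{lem:gkyp}
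Let $\bm\Theta$ be real symmetric. Then $\hat{\bm\xi}_{\bm r}^*\bm\Theta\hat{\bm\xi}_{\bm r}>0$ on $\Omega$ if and only if there are Hermitian $\bm P$ and $\bm Q>0$ with
\[
\bm F_{\bm r}^T(\bm\Phi\otimes\bm P+\bm\Psi\otimes\bm Q)\bm F_{\bm r}<\bm\Theta .
\]
\end{lemma}

This is the null space form of the GKYP lemma. Indeed, the columns of $\hat{\bm\xi}_{\bm r}(\omega)$ span the kernel of $\bm E_1-j\omega\bm E_0$ for finite $\omega$, and that of $\bm E_0$ for $\omega=\infty$. Negative frequencies add no condition because $\bm\Theta$ is real.

The next lemma is an auxiliary fact for which no novelty is claimed. Related multiplier results appear in~\cite{kms,juk}, and polynomials built from interval endpoints are used for degree bounds in~\cite{jz}. A proof is included because strict inequalities and explicit degrees are both needed.

\begin{lemma}\label{lem:scalar}
Let $h_1,h_2$ be real polynomials of degrees at most $N_1,N_2$ with $\max\{h_1,h_2\}>0$ on a compact interval $\mathcal I$. There are polynomials $u_1,u_2$, positive on $\mathcal I$ and of degrees at most $N_2,N_1$ respectively, with $u_1h_1+u_2h_2>0$ on $\mathcal I$.
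\end{lemma}

\pf{Lemma~\ref{lem:scalar}}
If some $h_i$ is positive on $\mathcal I$, constants suffice. Otherwise, subtract a small positive constant from both polynomials so that the hypothesis persists and their zeros in $\mathcal I$ are simple and interior. It is enough to treat the new pair.

The sets $\{t\in\mathcal I:h_i(t)\le0\}$, $i=1,2$, are disjoint, and each consists of $r_i\ge1$ nondegenerate closed intervals. Prolong slightly beyond $\mathcal I$ any interval that reaches an end of $\mathcal I$. Let $A_i$ and $B_i$ be the monic polynomials whose zeros are the left and the right endpoints of the $i$th collection.

These zeros interlace, so $B_i/A_i=1-\sum_l c_l/(t-\alpha_l)$, where the $\alpha_l$ are the zeros of $A_i$ and all $c_l>0$. Hence $R_i=A_iB_i'-A_i'B_i$ is positive on $\mathbb R$ and has degree $2r_i-2$. The zeros of $A_1A_2$ and $B_1B_2$ interlace in the same way, which gives
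\begin{equation}\label{wr}
R_2A_1B_1+R_1A_2B_2>0 .
\end{equation}
At most two endpoints lie outside $\mathcal I$. Let $E$ be the product of the corresponding linear factors, with its sign chosen positive on $\mathcal I$. On $\mathcal I$, the polynomials $h_i$ and $A_iB_i$ have the same simple zeros and the same sign. Thus $e_i=Eh_i/(A_iB_i)$ is a polynomial, positive on $\mathcal I$, of degree at most $N_i+2-2r_i$. Multiplying \eqref{wr} by $e_1e_2/E$ proves the claim with $u_1=R_2e_2$ and $u_2=R_1e_1$. \hfill\qed

A copositive $2\times2$ matrix is the sum of a positive semidefinite and a nonnegative matrix~\cite{dia}. Lemma~\ref{lem:cop} performs this splitting along a whole interval with bounded degrees.

\begin{lemma}\label{lem:cop}
Let $f,g,h$ be real polynomials of degree at most $N$ with $f>0$, $g>0$ and $h>-\sqrt{fg}$ on a compact interval $\mathcal I$. There are polynomials $W,V$, positive on $\mathcal I$, with $\deg W\le3N$ and $\deg V\le4N$, such that
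\begin{equation}\label{split}
\begin{bmatrix}Wf&Wh-V\\Wh-V&Wg\end{bmatrix}>0\quad\text{on }\mathcal I .
\end{equation}
\end{lemma}

\pf{Lemma~\ref{lem:cop}}
At every point, $h>0$ or $fg-h^2>0$. Lemma~\ref{lem:scalar} gives $u,v>0$ with $\deg u\le2N$, $\deg v\le N$ and $uh+v(fg-h^2)>0$. Put
\[
W=2vfg+uh,\qquad V=uh^2 .
\]
Then $W>v(fg+h^2)\ge2v|h|\sqrt{fg}$, and therefore
\[
|Wh-V|=2vfg|h|<W\sqrt{fg}.
\]
This is \eqref{split}. By compactness it survives the addition of a small positive constant to $V$. \hfill\qed

Stability is treated as one more triple, $(q,\rho,\Omega)=(0,1,[0,\infty])$. Fix a triple and a segment with endpoints $\delta^1,\delta^2$, and define the rows
\[
\bm p=[p_{\delta^1}\ \ p_{\delta^2}],\quad
\bm q=[q_{\delta^1}\ \ q_{\delta^2}],\quad
\bm d=[d_1\ \ d_2].
\]
The \emph{central pair} $\bm d$ consists of real monic Hurwitz polynomials of degree $N$. A \emph{weight} $w$ is a real even polynomial of degree at most $6N$, and a \emph{multiplier} $\mu$ is a real polynomial of degree at most $8N$. Put
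\begin{gather}
\bm L=\bm p^\sim\bm d+\bm d^\sim\bm p-\bm d^\sim\bm d,\qquad
\bm M=\begin{bmatrix}0&\mu\\\mu^\sim&0\end{bmatrix},\nonumber\\
\bm\Pi=\begin{bmatrix}w\bm L-\bm M&w\bm q^\sim\\w\bm q&\rho^2w\end{bmatrix}.
\end{gather}
The matrix $\bm L$ is the tangent approximation of $\bm p^\sim\bm p$ at $\bm d$, a device used for design from frequency response data in~\cite{kam}.

Let $\bm r=(4N,4N,3N)$ and $\bm r'=(4N)$. The $(i,l)$ entry of $\bm\Pi$ has degree at most $r_i+r_l$, and $\bm\Pi^\sim=\bm\Pi$. Hence
\[
\bm\Pi=\bm\xi_{\bm r}^\sim\bm\Theta\bm\xi_{\bm r},\qquad
\mu+\mu^\sim=\bm\xi_{\bm r'}^\sim\bm\Theta'\bm\xi_{\bm r'},
\]
with real symmetric $\bm\Theta,\bm\Theta'$ that depend linearly on the left sides. To obtain them, assign each monomial, with the appropriate sign, to one fixed entry of matching degree, and then symmetrize. The proposed conditions are
\begin{align}
\bm F_{\bm r}^T(\bm\Phi\otimes\bm P+\bm\Psi\otimes\bm Q)\bm F_{\bm r}&<\bm\Theta,\label{lmi1}\\
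\bm F_{\bm r'}^T(\bm\Phi\otimes\bm P'+\bm\Psi\otimes\bm Q')\bm F_{\bm r'}&<\bm\Theta',\label{lmi2}
\end{align}
where the Lyapunov pairs are Hermitian with $\bm Q,\bm Q'>0$. The two inequalities have orders $11N+3$ and $4N+1$. As in~\cite{ma20}, the sign conditions on the matrix variables are not counted separately.

\begin{lemma}\label{lem:seg}
Fix $K$ and $\bm d$. Then \eqref{lmi1} and \eqref{lmi2} hold for some weight, multiplier and Lyapunov pairs if and only if
\begin{equation}\label{fdi}
\rho^{-2}|\hat{\bm q}\lambda|^2+|(\hat{\bm p}-\hat{\bm d})\lambda|^2<|\hat{\bm p}\lambda|^2
\end{equation}
for all $\omega\in\Omega$ and all nonzero $\lambda\in[0,\infty)^2$. Here $\hat{\bm p}=\bm p(j\omega)/(1+j\omega)^N$, and $\hat{\bm q},\hat{\bm d}$ are defined likewise.
\end{lemma}

\pf{Lemma~\ref{lem:seg}}
Put $\bm H=\bm L-\rho^{-2}\bm q^\sim\bm q$. Let $\hat{\bm H}$, $\hat w$ and $\hat\mu$ be the values at $j\omega$ divided by $(1+\omega^2)^N$, $(1+\omega^2)^{3N}$ and $(1+\omega^2)^{4N}$, respectively. Scale $\bm M$ like $\mu$. All these functions are continuous on $[0,\infty]$, and \eqref{fdi} says that $\lambda^T\hat{\bm H}\lambda>0$. By Lemma~\ref{lem:gkyp} and a Schur complement, Lyapunov pairs exist exactly when
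\begin{equation}\label{three}
\hat w>0,\quad\re\hat\mu>0,\quad\hat w\hat{\bm H}-\hat{\bm M}>0\quad\text{on }\Omega .
\end{equation}

Sufficiency of the LMIs: \eqref{three} gives
$\hat w\lambda^T\hat{\bm H}\lambda>2\lambda_1\lambda_2\re\hat\mu\ge0$, so \eqref{fdi} holds.

Necessity of the LMIs: the variable $t=\omega^2/(1+\omega^2)$ maps $\Omega$ onto a compact interval $\mathcal I$. We have $\omega^{2i}/(1+\omega^2)^N=t^i(1-t)^{N-i}$. Therefore
\[
f=\hat H_{11},\qquad g=\hat H_{22},\qquad h=\re\hat H_{12}
\]
are polynomials in $t$ of degree at most $N$. By \eqref{fdi}, they satisfy the hypotheses of Lemma~\ref{lem:cop}. With $W,V$ from that lemma and $t(s)=-s^2/(1-s^2)$, define
\begin{align*}
w&=(1-s^2)^{3N}W(t(s)),\\
\mu&=(1-s^2)^{4N}V(t(s))+\tfrac12w(H_{12}-H_{12}^\sim).
\end{align*}
These are a weight and a multiplier, with $\hat w=W$ and $\hat\mu=V+jW\im\hat H_{12}$. Thus $\hat w\hat{\bm H}-\hat{\bm M}$ is the matrix in \eqref{split}, and \eqref{three} holds. \hfill\qed

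The main result can now be stated.

\begin{theorem}\label{th:main}
Consider the family \eqref{plant}, any $J$ specifications, and a testing set $\mathcal E$ from Theorem~\ref{th:upper}.
\begin{enumerate}
\item[(a)] A controller $K$ of order $m$ is admissible if and only if every segment of $\mathcal E$ has a central pair such that, for each specification and for the stability triple, \eqref{lmi1} and \eqref{lmi2} hold with some weight, multiplier and Lyapunov pairs. For an admissible $K$, one may take $\bm d=\bm p$.
\item[(b)] There are $2(J+1)|\mathcal E|$ inequalities, each of order at most $11(n+m)+3$. For $J=2$, their number is at most $96nk^4$ in general, $48nk^3$ for separated families, and $192$ for interval plants.
\item[(c)] With the central pairs and weights fixed, the conditions are LMIs in the controller coefficients, the squared bounds $\rho^2$, the multipliers and the Lyapunov pairs. With the controller, the bounds and the central pairs fixed, they are LMIs in the weights, the multipliers and the Lyapunov pairs.
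\end{enumerate}
\end{theorem}

\pf{Theorem~\ref{th:main}}
Along a segment, $p_\delta=\bm p\lambda$ and $q_\delta=\bm q\lambda$, with $\lambda\ge0$ and $\lambda_1+\lambda_2=1$.

Sufficiency: for the stability triple, Lemma~\ref{lem:seg} gives
$|(\hat{\bm p}-\hat{\bm d})\lambda|<|\hat{\bm p}\lambda|$
on the extended imaginary axis. Take $\lambda=[1\ 0]^T$ and apply Rouch\'e's theorem to $p_{\delta^1}/(1+s)^N$ and $d_1/(1+s)^N$ in the right half-plane. Since $d_1$ is Hurwitz, so is $p_{\delta^1}$. The same inequality shows that no $\bm p\lambda$ has an imaginary zero, so the whole segment is Hurwitz. For each specification, \eqref{fdi} implies \eqref{spec} on the segment. Thus $K$ is admissible on $\mathcal U$, and hence admissible.

Necessity: if $K$ is admissible, then $\bm d=\bm p$ is a central pair. With this choice \eqref{fdi} reduces to \eqref{spec}, or to $\hat{\bm p}\lambda\ne0$ for the stability triple. Lemma~\ref{lem:seg} supplies the remaining variables.

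Part (b) follows from Theorem~\ref{th:upper}. For (c), note that $\bm p$ and $\bm q$ are affine in the controller coefficients. Hence $\bm\Pi$ is affine in each of the two stated groups of variables. \hfill\qed

The use of quantifier elimination for controllers with few parameters goes back to~\cite{abj}. Theorem~\ref{th:upper} makes its cost polynomial in the number of uncertain parameters as well.

\begin{corollary}\label{cor:global}
Fix $m$. For rational plant and specification data, one can decide whether an admissible controller of order $m$ exists in time polynomial in the input length, with $n$, $k$ and $J$ part of the input. If one exists, one with real algebraic coefficients can be computed within the same bound.
\end{corollary}

\pf{Corollary~\ref{cor:global}}
Compute $\mathcal E$. Admissibility is equivalent to the following conditions on each segment. The Hurwitz determinants of $p_{\delta^1}$ are positive. For each triple, including the stability triple,
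$|\bm q(j\omega)\lambda|^2<\rho^2|\bm p(j\omega)\lambda|^2$
for all finite $\omega\in\Omega$ and all $\lambda=[\tau\ \ 1-\tau]^T$, $0\le\tau\le1$. For an unbounded band, the same inequality holds for the coefficients of $s^N$.

The quantified variables $\omega,\tau$ can be shared by all segments. The resulting formula has $2m+3$ variables and polynomially many polynomials, of polynomial degree and bit length. For a fixed number of variables, a sign-invariant cylindrical algebraic decomposition, with an algebraic sample point in every cell, is computable in time polynomial in these quantities~\cite{col}. It decides the formula and provides the controller. \hfill\qed

Algorithm~\ref{alg} uses Theorem~\ref{th:main} to improve a given controller.

\begin{algorithm}
\caption{Improvement of an Admissible Controller}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Family \eqref{plant}, specifications, and an admissible $K$.
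\STATE Construct $\mathcal E$ by Theorem~\ref{th:upper}.
\STATE Set $\bm d=\bm p$ on every segment.
\STATE With $K$ and the bounds fixed, solve \eqref{lmi1}, \eqref{lmi2} for the weights.
\STATE With the central pairs and weights fixed, solve \eqref{lmi1}, \eqref{lmi2} for a new $K$ with bounds that are no larger.
\STATE Return $K$, or repeat from Step 2.
\end{algorithmic}
\end{algorithm}

\begin{remark}
Step 3 is always feasible, the current controller is strictly feasible in Step 4, and all iterates are admissible. Convergence to a global optimum is not claimed. A starting controller is available from Corollary~\ref{cor:global}. Alternatively, any central pairs with $w=(1-s^2)^{3N}$ give a sufficient LMI test for finding one. Affine constraints on the controller, such as integral action, can be added throughout.
\end{remark}

\section{Illustrative examples}

The first example shows that a common central polynomial can be arbitrarily conservative.

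\begin{example}
For $\varepsilon>0$, consider static gains $K=y_0$ for the interval plant
\[
P(s)=\frac{\varepsilon s}{s^2+\varepsilon s+a_2},\qquad a_2\in[1,3].
\]
The requirements are $|S|<\rho_s$ and $|T|<0.6$ on $[0,2]$.
\end{example}

The gain $K=1$ is stabilizing, with $|S|\le1$ and $|T|\le\frac12$. Theorem~\ref{th:main} therefore certifies it for every $\rho_s>1$ and every $\varepsilon$.

In contrast, suppose that an admissible gain satisfies
\begin{equation}\label{common}
\re\frac{p_\delta(j\omega)}{d_c(j\omega)}>\frac1{\rho_s}\left|\frac{q_\delta(j\omega)}{d_c(j\omega)}\right|,\qquad q_\delta=a_\delta x,
\end{equation}
at $\omega=\sqrt2$, for some $d_c$ of any order that is independent of $\delta$. Stability and the bound on $T$ at $a_2=2$ give $-1<y_0<\frac32$. At the two extreme plants, $p_\delta=\pm1+j\sqrt2\varepsilon(1+y_0)$ and $|q_\delta|>1$. Adding the two instances of \eqref{common} gives $2\sqrt2\varepsilon(1+y_0)>2/\rho_s$. Hence
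\[
\rho_s>\frac{\sqrt2}{5\varepsilon},
\]
which is unbounded as $\varepsilon\to0$.

Both earlier methods imply \eqref{common}. Theorem 4 of~\cite{ma19} requires $|1-p_\delta/d_c|<\eta$ and $|q_\delta/d_c|<(1-\eta)\rho_s$ for some $\eta\in(0,1)$, so the implication is immediate.

For Theorem 2 of~\cite{ma20}, fix a plant and write $G_s=p_\delta/d_c$ and $G_p=q_\delta/d_c$. The two LMIs there imply the GKYP inequalities for $G_s\pm G_p/\rho_s$, with a common state pair $(\bm A,\bm B)$ and a common Lyapunov term $\bm\Lambda$. That paper uses a real $\bm\Psi$ on a low band, so $\bm\Lambda$ may be taken real. The vector $z$ formed by stacking $(j\omega\bm I-\bm A)^{-1}\bm B$ and $1$ satisfies $z^*\bm\Lambda z\ge0$. Test the inequality with the minus sign on $\re(e^{j\theta}z)$ and the other on $\im(e^{j\theta}z)$. Their sum is
\[
0\le z^*\bm\Lambda z<2\re G_s-2\rho_s^{-1}\re(e^{2j\theta}G_p).
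\]
Since $\theta$ is arbitrary, \eqref{common} follows. Thus the LMIs of that theorem are not necessary, for any choice of $d_c$.

The second example shows that on a middle band they are not sufficient either.

\begin{example}
Let $P(s)=2/(s-1)$, $K=1$, $d_c=s+1$, $\rho_s=\frac12$ and $\Omega=[0.9,1.1]$.
\end{example}

Here $S=(s-1)/(s+1)$, so $|S(j\omega)|=1$ and the bound fails at every frequency. In the notation of~\cite[Theorem 2]{ma20}, we have $A_{sn}=-1$, $B_{sn}=D_{sn}=1$, $C_{sn}=0$ and $C_{pn}=-2$. The choice $P_p=2$, $Q_p=10$ gives
\begin{align*}
\bm\Gamma_{pa}&=\begin{bmatrix}-23.9&16-10j\\16+10j&-16\end{bmatrix},\\
\bm\Gamma_{pb}&=\begin{bmatrix}-23.9&8-10j\\8+10j&-8\end{bmatrix}.
\end{align*}
Their determinants are $26.4$ and $27.2$, so both are negative definite. The parameter deviations are zero, and hence both LMIs of that theorem hold with large diagonal scalings. Being strict, they also hold for sufficiently small positive deviations. By Theorem~\ref{th:main}, the present conditions reject this controller.

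\section{Conclusion}

Robust stability and finite frequency gain bounds have been characterized exactly for fixed-order control of strictly proper SISO plants with affine interval parameters. The conditions are LMIs in the controller once the central polynomials and weights are fixed, and every admissible controller is obtained from some choice of them. Their order is linear in the closed-loop order, and their number is polynomial in the plant order and the number of parameters. Two quantitative questions remain: the factor $k$ between the bounds for general testing sets, and the smallest degree of the weight that preserves exactness.

\end{document}
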